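# The Subtour Integrality Gap of the Traveling Salesman Problem Is Computable on Every Proper Minor-Closed Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst integrality gap of the subtour elimination relaxation on $n$ cities increases with $n$, and its limit is conjectured to be $4/3$. A computation for one value of $n$ bounds the limit from above only if the speed of convergence is known. We bound this speed for the shortest-path metrics of the weighted graphs in any fixed proper minor-closed class, where every node is a city. The gap of the whole class exceeds the gap of its members with at most $n$ nodes by $O((\log\log n)^{-1/11})$. For planar graphs the difference is $O((\log n)^{-1/13})$. Hence the gap of each such class is a computable real number. If the cities are only a subset of the nodes, and in particular if they are points of a normed plane, the gap exceeds the worst gap of *all* metrics on at most $n$ cities by $O((\log\log n)^{-1/16})$. The main tool is a compression theorem that extends the asymptotic analysis of long 1-paths to nested structures. The instance sizes involved are far beyond practical computation, so we obtain no new numerical bound. Unrestricted metrics are not covered.

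**Keywords:** Traveling Salesman Problem, Linear Programming Relaxation, Integrality Gap, Graph Minors

## 1 Introduction

Let $K_n=(V_n,E_n)$ be the complete graph with a metric cost $c$. We write $\mathrm{TSP}(c)$ for the minimum cost of a Hamiltonian tour. The relaxation of Dantzig, Fulkerson, and Johnson [1] is

$$
\mathrm{SEP}(c):=\min\big\{cx \;:\; x\ge 0,\ \ x(\delta(v))=2\ \ \forall v\in V_n,\ \ x(\delta(S))\ge 2\ \ \forall\, \emptyset\ne S\subsetneq V_n\big\},
$$

and its feasible region is denoted by $P^n_{\mathrm{SEP}}$. Let $\alpha_n$ be the largest ratio $\mathrm{TSP}(c)/\mathrm{SEP}(c)$ on at most $n$ cities. The *integrality gap* is $\alpha:=\lim_n\alpha_n$. For a vertex $x$ of $P^n_{\mathrm{SEP}}$, let $\mathrm{Gap}^+(x)$ be the maximum of $\mathrm{TSP}(c)/cx$ over all metric costs.

The $4/3$-conjecture [2] states that $\alpha=4/3$. Wolsey [3] proved $\alpha\le 3/2$, and the known improvements of this bound are very small (see [4]). The conjecture holds for several classes of half-integral points (see, e.g., [5–7]).

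Another line of research attacks the conjecture by finite computation. Benoit and Boyd [8] determined $\alpha_n$ for $n\le 10$, and Cook, Hougardy, and Petrich [9] reached $n=16$. Villa, Vercesi, Barta, and Mastrolilli [10] showed that one finite computation can cover infinitely many vertices, namely those with at most $n+6$ non-zero entries. The Asymptotic Framework of Barta, Mastrolilli, Vercesi, and Villa [11] expresses, as a single linear program, the limit $\widehat{\mathrm{Gap}}(\hat x)$ of the gaps obtained by lengthening the 1-paths of a vertex $x$. The same paper proposes the speed of convergence as a subject of study.

In all these results, each computation covers vertices with a bounded number of fractional edges. This leaves a basic question: *does the gap on small instances bound the gap on instances of arbitrary size and complexity, up to a known error?* The monotonicity of $\alpha_n$ gives no such bound, and we are not aware of an earlier answer even for planar graphs.

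### Our contribution

We answer the question for every proper minor-closed class $\mathcal G$. Let $\alpha(\mathcal G)$ be the worst gap over the shortest-path metrics of the weighted graphs in $\mathcal G$, with every node a city. Let $\alpha_n(\mathcal G)$ be the same quantity for graphs with at most $n$ nodes.

**Rate of convergence.** Theorem 5.1 shows that
$$\alpha(\mathcal G)-\alpha_n(\mathcal G)=O\big((\log\log n)^{-1/11}\big),$$
with a constant depending only on $\mathcal G$. For planar graphs the bound improves to $O((\log n)^{-1/13})$. No assumption is made on the LP solution, and no conjecture is used.

**Computability.** For each fixed $\mathcal G$, an algorithm approximates $\alpha(\mathcal G)$ to any prescribed precision (Corollary 5.2). Thus every true inequality $\alpha(\mathcal G)<\rho$ can be proved by a finite enumeration. Moreover, a counterexample to the $4/3$-conjecture in $\mathcal G$ yields one whose size is bounded in terms of $\mathcal G$ and the margin of violation.

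**Cities in the plane.** If the cities are any subset of the nodes of a graph in $\mathcal G$, the gap is at most $\alpha_n+O((\log\log n)^{-1/16})$ for every $n$ (Theorem 5.4). This covers the Euclidean plane. Here the comparison is with the unrestricted numbers $\alpha_n$, and we do not claim that the Euclidean gap itself is computable.

The proof begins as the approximation schemes of Klein [12] and of Demaine, Hajiaghayi, and Kawarabayashi [13] do: we pass to a light subgraph and contract a cheap set of edges. Those schemes then solve an instance of bounded treewidth, which is still arbitrarily large. Our main new step, Theorem 3.4, replaces a suitably structured instance by a reweighted minor of *bounded size* with almost the same gap. Results of a similar kind were obtained, by different methods, by Raghavendra and Steurer [14] for semidefinite relaxations of constraint satisfaction problems and by Colcombet and Daviaud [15] for distance automata.

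### Outline

Section 2 collects the results we rely on. Section 3 introduces cycle hierarchies and proves the compression theorem. Section 4 constructs cycle hierarchies in graphs that exclude a minor. Section 5 derives the main theorems, and Section 6 discusses what remains open.

## 2 Background material

As in [11], graphs have *nodes*, while *vertices* are extreme points of polyhedra. Graphs may have loops and parallel edges. Such a graph belongs to a class $\mathcal G$ if its underlying simple graph does. A minor-closed class is *proper* if it does not contain all graphs. We write $c(F):=\sum_{e\in F}c_e$. The contraction $G/F$ has edge set $E\setminus F$.

The *cycle space* $\mathcal C(G)$ is the vector space over $\mathbb F_2$ of the edge sets in which every node has even degree. It satisfies
$$\mathcal C(G/F)=\{C\setminus F: C\in\mathcal C(G)\}. \tag{1}$$
A *cycle* is a connected 2-regular subgraph.

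### 2.1 Preliminaries on the Traveling Salesman Problem

**Definition 2.1** (Instance, walk) An *instance* $(G,c)$ is a connected graph $G=(V,E)$ with a cost $c\in\mathbb R^E_{\ge0}$. For $m\in\mathbb Z^E_{\ge 0}$, let $\mathrm{odd}(m)$ be the set of edges with odd $m_e$. We call $m$ a *walk* if $\mathrm{odd}(m)\in\mathcal C(G)$ and the support of $m$ connects all nodes. A vector $x\ge 0$ is *feasible* if $x(\delta(S))\ge 2$ for all $\emptyset\neq S\subsetneq V$. The minimum costs of a walk and of a feasible vector are $\mathrm{TSP}(G,c)$ and $\mathrm{SEP}(G,c)$.

For $|V|\ge3$, these are the TSP and SEP values of the shortest-path metric of $(G,c)$. For SEP, this is the parsimonious property [16]. For $|V|\le 2$ the two values are equal.

**Definition 2.2** (Gap of a class) The number $\alpha_n(\mathcal G)$ is the least $\rho\ge1$ such that $\mathrm{TSP}(G,c)\le\rho\,\mathrm{SEP}(G,c)$ for all instances with $G\in\mathcal G$ and $|V|\le n$. We set $\alpha(\mathcal G):=\sup_n\alpha_n(\mathcal G)$.

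All these numbers are at most $3/2$ by [3].

**Lemma 2.3** *For every $F\subseteq E$, we have $\mathrm{TSP}(G,c)\le \mathrm{TSP}(G/F,c)+2c(F)$. If $x$ is feasible for $G$, its restriction to $E\setminus F$ is feasible for $G/F$.*

*Proof* Let $m$ be a walk on $G/F$. By (1), $\mathrm{odd}(m)=C\setminus F$ for some $C\in\mathcal C(G)$. Using the edges of $F\cap C$ once and those of $F\setminus C$ twice extends $m$ to a walk on $G$. The second statement holds because every cut of $G/F$ is a cut of $G$. $\square$

**Theorem 2.4** (Restated from [17]) *Let $\ell\ge1$ be an integer, and let $y\ge0$ satisfy $y(\delta(S))\ge \ell+10$ for all $\emptyset\ne S\subsetneq V$. Then there is an $\ell$-edge-connected spanning graph, made of copies of edges of $G$, of cost at most $cy$.*

**Remark 2.5** Let $0<\varepsilon\le1$ and $\ell:=\lceil 30/\varepsilon\rceil$. Apply Theorem 2.4 to $(\ell+10)/2$ times an optimal feasible vector. The resulting $\ell$-edge-connected graph $M$ satisfies
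$$c(M)\le \frac{21}{\varepsilon}\,\mathrm{SEP}(G,c),\qquad \frac2\ell\,c(M)\le\Big(1+\frac\varepsilon3\Big)\mathrm{SEP}(G,c). \tag{2}$$

### 2.2 Preliminaries on graph structure

An *elimination forest* of a graph $J$ is a rooted forest on the nodes of $J$ in which adjacent nodes of $J$ lie on a common root-to-leaf path. Every clique then lies on one such path. The *treedepth* $\mathrm{td}(J)$ is the least $d$ for which some elimination forest has at most $d$ nodes on each root-to-leaf path.

**Theorem 2.6** (Restated from [18]) *For every planar graph $J$ and integer $a\ge2$, there is a random node set $X$ that contains each node with probability at most $1/a$ and always satisfies $\mathrm{td}(J-X)=O(a^3\log a)$.*

The analogous statement for bounded treewidth is also proved in [18]. We recall the argument, because we need the dependence on the width in the following form.

**Lemma 2.7** *Let $J$ have treewidth at most $s$, and let $b\ge2$ be an integer. There is a random node set $X$ that contains each node with probability at most $s/b$ and always satisfies $\mathrm{td}(J-X)\le b^s$.*

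*Proof* The case $s=0$ is trivial. For $s\ge1$, we may assume that $J$ is connected and chordal with clique number at most $s+1$. Let $L_0,L_1,\dots$ be its breadth-first layers. We use two standard facts [19]. Each layer induces a graph of treewidth at most $s-1$. The neighbors in $L_i$ of any component of $J[L_{i+1}\cup L_{i+2}\cup\cdots]$ form a clique.

Delete the layers whose index is congruent to a uniformly random residue modulo $b$. In every layer, also delete the random set given by induction. Each node is deleted with probability at most $s/b$.

What remains of $j$ consecutive layers has treedepth at most $jb^{s-1}$. Indeed, take an elimination forest of the first of them. The neighbors there of each component of the other $j-1$ layers form a clique, so the forest of that component can be attached below the deepest of these neighbors. Every component of $J-X$ lies in fewer than $b$ consecutive layers. $\square$

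**Theorem 2.8** (Restated from [13]) *For every graph $H$ there is a constant $\gamma_H$ with the following property. For every $k\ge1$, the edges of any $H$-minor-free graph can be partitioned into $k+1$ sets such that contracting any one of them gives treewidth at most $\gamma_Hk$.*

*Splitting off* two edges $up$ and $pv$ means replacing them with one edge $uv$.

**Theorem 2.9** (Restated from [20]) *In an Eulerian graph, the edges at any node $p$ can be split off in pairs, until $p$ is isolated, without decreasing the edge-connectivity between any two other nodes.*

## 3 Cycle hierarchies

The limit theorem of [11] rests on two properties of a long 1-path.

- The parities with which a walk uses its edges are determined by a single bit.
- A walk can skip at most one of its edges, and this saves little when the edges are short.

We keep these two properties and replace the edges of the path by arbitrary subgraphs. Suppose that many subgraphs interact through only $h$ cycles. Then $h$ bits describe their parities. Moreover, as we shall prove, a walk can leave at most $h$ of them internally disconnected. Each cheap subgraph can therefore be summarized by a vector of bounded dimension, and Carathéodory's theorem allows us to keep only a few of them. Repeating this through a bounded number of levels leaves a graph of bounded size.

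Table 1 shows the bounds to which this leads.

| Instances | Levels needed | Size $N$ sufficient for error $\varepsilon$ | Reference |
|---|---|---|---|
| Planar graphs | $O(\varepsilon^{-6}\log(2/\varepsilon))$ | $\log N=O(\varepsilon^{-13})$ | Theorem 5.1 |
| Proper minor-closed class | $2^{O(\varepsilon^{-11})}$ | $\log\log N=O(\varepsilon^{-11})$ | Theorem 5.1 |
| Subsets of nodes, normed plane | $2^{O(\varepsilon^{-16})}$ | $\log\log N=O(\varepsilon^{-16})$ | Theorem 5.4 |

**Table 1** In the first two rows the small instances belong to the same class. In the last row they are unrestricted.

### 3.1 Formalization

**Definition 3.1** (Cycle hierarchy) A *cycle hierarchy* of $G$ is a rooted tree whose leaves are the edges of $G$, together with a set $C_z\in\mathcal C(G)$ for each inner element $z$. We call the elements of the tree *cells*, and write $E_z$ for the set of leaves at or below $z$. We require that

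1. $C_z\subseteq E_z$ for every inner cell $z$;
2. the sets $C_z$ generate $\mathcal C(G)$.

The sets $C_z$ may be empty or linearly dependent. The *height* is the largest number of inner cells on a root-to-leaf path.

This notion is related to the depth parameters of matroids studied in [21].

**Remark 3.2** By (1), a hierarchy of $G$ gives one of $G/F$ of no larger height: replace each $C_z$ by $C_z\setminus F$, and discard the non-root cells with $E_z\subseteq F$.

A connected graph with $n$ nodes and $n+k$ edges, $k\ge0$, has a hierarchy of height $k+1$. It consists of a chain of cells carrying a cycle basis, with all edges attached to the last cell. Thus each family considered in [10, 11] has bounded height. Bounded height is much more general, since it allows an unbounded number of independent cycles.

### 3.2 The compression theorem

**Lemma 3.3** *Let $(G,c)$ be an instance with a cycle hierarchy of height at most $h$. Let $x\in\mathbb R^E_{\ge0}$, let $z$ be an inner cell, and let $K\ge1$ be an integer. There are a set $F\subseteq E_z$ and a cost $c'\geq 0$ on $G/F$, equal to $c$ outside $E_z$, such that:*

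1. *in the hierarchy of $G/F$, the cell $z$ has at most $(K+1)(2^h+2)$ children;*
2. *$c'(E\setminus F)=c(E)$ and $\sum_{e\notin F}c'_ex_e=cx$;*
3. *$\mathrm{TSP}(G,c)\le \mathrm{TSP}(G/F,c')+\dfrac{4h}{K}\,c(E_z)$.*

*Proof* Let $A$ consist of $z$ and its ancestors, so $|A|\le h$. For $\sigma\in\mathbb F_2^A$, put $C_\sigma:=\sum_{a\in A}\sigma_aC_a$. For a child $y$ of $z$, let $\mathcal C_y$ be the span of the sets carried by $y$ and its descendants. Its elements are subsets of $E_y$, and $\mathcal C_y=\{\emptyset\}$ if $y$ is a leaf. Every $C\in\mathcal C(G)$ can be written as
$$C=C_\sigma+\sum_{y}D_y+D,\qquad \sigma\in\mathbb F_2^A,\quad D_y\in\mathcal C_y,\quad D\cap E_z=\emptyset, \tag{3}$$
where $y$ ranges over the children of $z$.

*Summarizing a child.* We say that an edge set *spans* $E_y$ if it connects the two ends of every edge of $E_y$. Let $\varphi_y(\sigma)$ be the minimum cost of a vector $m\in\mathbb Z_{\ge0}^{E_y}$ whose support spans $E_y$ and which satisfies
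$$\mathrm{odd}(m)\in (C_\sigma\cap E_y)+\mathcal C_y .$$
Using each edge of $E_y$ once or twice shows that $\varphi_y(\sigma)\le 2c(E_y)$. Define
$$v_y:=\Big(c(E_y),\ \sum_{e\in E_y}c_ex_e,\ \big(\varphi_y(\sigma)\big)_{\sigma\in\mathbb F_2^A}\Big).$$
This vector has at most $2^h+2$ coordinates.

*The new instance.* Put $\omega:=c(E_z)$. Call a child $y$ *light* if $c(E_y)\le\omega/K$, and *heavy* otherwise. If $\omega>0$, collect the light children greedily into groups, closing a group as soon as its cost reaches $\omega/K$. If $\omega=0$, use one group. Every group costs at most $2\omega/K$. The number of groups plus the number of heavy children is at most $K+1$.

By Carathéodory's theorem for cones, every group $\Gamma$ has a subset $\Gamma'$ of size at most $2^h+2$ and coefficients $\lambda_y>0$ such that
$$\sum_{y\in\Gamma}v_y=\sum_{y\in\Gamma'}\lambda_yv_y. \tag{4}$$
Call the members of the sets $\Gamma'$ *kept*. Let $F$ be the union of the sets $E_y$ over the light children that are not kept. Obtain $c'$ by multiplying the costs in $E_y$ by $\lambda_y$ for each kept $y$.

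Statement 1 is immediate, and statement 2 follows from the first two coordinates of (4). The first coordinate also gives
$$\lambda_yc(E_y)\le 2\omega/K\qquad\text{for every kept } y. \tag{5}$$

*Few children are disconnected.* Let $m'$ be an optimal walk for $(G/F,c')$. Choose $C\in\mathcal C(G)$ with $\mathrm{odd}(m')=C\setminus F$, and write $C$ as in (3). This fixes $\sigma$. The set $S:=\mathrm{supp}(m')\cup F$ connects all nodes of $G$. Call a kept child $y$ *bad* if $S\cap E_y$ does not span $E_y$. We claim that at most $h$ children are bad.

For a bad $y$, choose $e_y\in E_y$ whose ends are not connected by $S\cap E_y$. Then $e_y\notin S$. Choose a cycle $Z_y\subseteq S\cup\{e_y\}$ through $e_y$, write it as in (3), and let $\tau_y\in\mathbb F_2^A$ be its coefficient vector on $A$.

Suppose that $\sum_{y\in I}\tau_y=0$ for a non-empty set $I$ of bad children. Put $Z:=\sum_{y\in I}Z_y$ and fix $y\in I$. By (3), $Z\cap E_y\in\mathcal C_y\subseteq\mathcal C(G)$. This set contains $e_y$, and its other edges lie in $S\cap E_y$. Hence $S\cap E_y$ connects the ends of $e_y$, a contradiction. The vectors $\tau_y$ are therefore linearly independent, which proves the claim.

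*Lifting the walk.* If a kept child $y$ is not bad, the restriction of $m'$ to $E_y$ is admissible in the definition of $\varphi_y(\sigma)$. Its $c'$-cost is then at least $\lambda_y\varphi_y(\sigma)$. If $y$ is bad, (5) gives $\lambda_y\varphi_y(\sigma)\le 4\omega/K$. With (4), we obtain
$$\sum_{y\text{ light}}\varphi_y(\sigma)=\sum_{y\text{ kept}}\lambda_y\varphi_y(\sigma)\le\sum_{y\text{ kept}}\ \sum_{e\in E_y}c'_em'_e+\frac{4h\omega}{K}. \tag{6}$$

Define $m$ on $G$ as follows. On $E_y$, for each light $y$, use a minimizer for $\varphi_y(\sigma)$. On all other edges, use $m'$. Then $\mathrm{odd}(m)$ differs from $C$ by a sum of elements of the spaces $\mathcal C_y$, so it belongs to $\mathcal C(G)$. The support of $m$ connects the ends of every edge of $S$, so it connects all nodes. Thus $m$ is a walk, and (6) gives statement 3. $\square$

**Theorem 3.4** *Let $(G,c)$ be an instance with a cycle hierarchy of height at most $h$, let $x$ be feasible, and let $K\ge1$ be an integer. There is a contraction $G'$ of $G$ with at most $\big((K+1)(2^h+2)\big)^h$ edges, and a cost $c'\geq0$ on $G'$, such that*
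$$\mathrm{SEP}(G',c')\le cx,\qquad \mathrm{TSP}(G',c')\ge\mathrm{TSP}(G,c)-\frac{4h^2}{K}\,c(E).$$

*Proof* Apply Lemma 3.3 to every inner cell of the current hierarchy, level by level, starting from the root. The total cost remains $c(E)$, and the cost of the restriction of $x$ remains $cx$. This restriction stays feasible by Lemma 2.3.

The cells of one level have disjoint sets $E_z$, and a step changes nothing outside its own set. So each level contributes an error of at most $4h\,c(E)/K$, and there are at most $h$ levels. No step increases the number of children of any cell. In the end every inner cell has at most $(K+1)(2^h+2)$ children, which bounds the number of leaves. $\square$

We will apply the theorem after a cheap contraction.

**Definition 3.5** (Reducibility) Let $0<\eta\le 1/2$. A connected graph $G$ is *$(\eta,h)$-reducible* if, for every $c\ge0$, there is $F\subseteq E$ with $c(F)\le\eta\,c(E)$ such that $G/F$ has a cycle hierarchy of height at most $h$.

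Contractions of an $(\eta,h)$-reducible graph are again $(\eta,h)$-reducible. To see this, give cost zero to the contracted edges and use Remark 3.2.

**Corollary 3.6** *Put $K:=\lceil 4h^2/\eta\rceil$ and $N:=1+\big((K+1)(2^h+2)\big)^h$, so that $\log N=O(h^2+h\log(1/\eta))$. Let $\mathcal G$ be minor-closed, and let $G\in\mathcal G$ be $(\eta,h)$-reducible. For every $c\ge 0$ and every feasible $x$,*
$$\mathrm{TSP}(G,c)\le\alpha_N(\mathcal G)\,cx+3\eta\,c(E).$$

*Proof* Contracting $F$ loses at most $2\eta\,c(E)$ by Lemma 2.3. Applying Theorem 3.4 to $G/F$ loses at most $\eta\,c(E)$ more. The resulting graph $G'$ is connected, belongs to $\mathcal G$, and has at most $N$ nodes. Hence $\mathrm{TSP}(G',c')\le\alpha_N(\mathcal G)\,cx$. $\square$

## 4 Reducible graphs

We obtain hierarchies from sparse generating families of the cycle space. A family $\mathcal B$ of edge sets has *congestion* $\kappa$ if every edge lies in at most $\kappa$ members. Its *overlap graph* $J(\mathcal B)$ has node set $\mathcal B$, and two members are adjacent if they share an edge.

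**Lemma 4.1** *Let $\mathcal B\subseteq\mathcal C(G)$ generate $\mathcal C(G)$ with congestion $\kappa$. Suppose that a random subfamily $X$ contains each member with probability at most $\eta/\kappa$, and that $\mathrm{td}(J(\mathcal B)-X)\le d$ always holds. Then $G$ is $(\eta,d+1)$-reducible.*

*Proof* Let $F$ be the union of the members of $X$. Its expected cost is at most $\eta\,c(E)$, so we fix an outcome with $c(F)\le\eta\,c(E)$. By (1), the sets $B\setminus F$ with $B\in\mathcal B\setminus X$ generate $\mathcal C(G/F)$.

Take an elimination forest of $J(\mathcal B)-X$ of depth at most $d$. Let its node $B$ carry $B\setminus F$, and add a common root carrying $\emptyset$. The members containing an edge $e\notin F$ form a clique, so they lie on one root-to-leaf path. Attach $e$ to the deepest of them, or to the root if there is none. After discarding the non-root cells that have no edge below them, this is the required hierarchy. $\square$

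### 4.1 Planar graphs

**Proposition 4.2** *Every connected planar graph is $(\eta,h)$-reducible with $h=O(\eta^{-3}\log(1/\eta))$.*

*Proof* The face boundaries of an embedding, taken modulo 2, generate the cycle space with congestion 2. Their overlap graph is a subgraph of the dual, so it is planar. Apply Theorem 2.6 with $a=\lceil2/\eta\rceil$, and then Lemma 4.1. $\square$

### 4.2 Graphs of bounded carving width

A *carving* of $G$ is a laminar family $\mathcal L$ of node sets that contains $V$ and all singletons, and in which every non-singleton member is the disjoint union of two children. Its *width* is $\max_{X\in\mathcal L}|\delta(X)|$. It is *connected* if every member induces a connected subgraph.

Geniet and Giocanti [22] proved that graphs of bounded treewidth, and more generally graphs excluding a minor, have generating families of bounded congestion. Their argument builds on a load-halving method of Bojańczyk and Pilipczuk [23]. We need only a special case, which we prove here with the same halving idea. The first lemma uses the minimal-span bases of coding theory [24].

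**Lemma 4.3** *Suppose that the nodes of a loopless graph $T$ can be ordered so that at most $b$ edges leave each initial segment. Then $\mathcal C(T)$ is generated by a family of cycles of congestion $b+2$.*

*Proof* Order the edges $e_1,e_2,\dots$ by the position of their later end, and let $P_i:=\{e_1,\dots,e_i\}$. At most $b+1$ nodes meet both $P_i$ and its complement. Indeed, let $p$ be the later end of $e_i$. Any such node other than $p$ precedes $p$ and has an edge leaving the initial segment before $p$.

Choose a basis of $\mathcal C(T)$ minimizing the sum, over its members, of the last edge index minus the first edge index. The first indices are distinct, and so are the last indices. Otherwise, adding one member to another would decrease the sum. Call a member *active* at $i$ if it meets both $P_i$ and its complement.

Map each $Z\in\mathcal C(T)$ to the set of odd-degree nodes of $Z\cap P_i$. This map is linear, and its image has dimension at most $b+1$. If $Z$ is in its kernel, both $Z\cap P_i$ and $Z\setminus P_i$ lie in $\mathcal C(T)$. The first is a sum of members contained in $P_i$, because last indices are distinct. The second is a sum of members disjoint from $P_i$, because first indices are distinct. So no non-empty sum of active members is in the kernel, and at most $b+1$ members are active.

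A member containing $e_i$ is either active at $i$ or is the only one ending at $e_i$. Finally, split each member into edge-disjoint cycles. $\square$

**Lemma 4.4** *Let $G$ be a loopless graph with a connected carving $\mathcal L$ of width at most $w$, where $w\ge2$. Then $\mathcal C(G)$ is generated by a family of cycles of congestion $(2w^3+1)(6w+4)$.*

*Proof* Put $\beta:=6w+4$ and $L:=2w^3\beta$. A *port* of $X\in\mathcal L$ is a node of $X$ incident with $\delta(X)$. A *request* at $X$ is a pair of distinct ports. We prove the following statement by induction on $|X|$. The lemma is the case $X=V$ with no requests.

> For every multiset $R$ of at most $L$ requests at $X$, there are paths in $G[X]$ joining the requests, and cycles generating $\mathcal C(G[X])$, whose joint congestion is $L+\beta$.

The statement is trivial for singletons. Otherwise, let $\{u,v\}$ be a most frequent request, or any two distinct nodes of $X$ if $R$ is empty. This pair occurs $q\ge|R|/w^2$ times.

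Call a member $Y\subseteq X$ of $\mathcal L$ *blocking* if it meets every $u$–$v$ path in $G[X]$. The sets $X$, $\{u\}$ and $\{v\}$ are blocking, and so is every member inside $X$ that contains a blocking set. Let $\mathcal P$ be the partition of $X$ into the maximal members that are singletons or non-blocking. The parent of each part is blocking. Let $T$ be obtained from $G[X]$ by contracting the parts and deleting loops.

**Claim** *$\mathcal C(T)$ is generated by a family of cycles of congestion $\beta$.*

The minimal blocking sets are disjoint, connected, and unions of parts. Contract each of them in $G[X]$, and list them as $S_1=\{u\},S_2,\dots,S_r=\{v\}$ in the order in which a $u$–$v$ path of the contracted graph visits them.

An edge between two of these sets joins consecutive ones. Likewise, each component of $G[X]-\bigcup_jS_j$ has all its neighbors in $S_i\cup S_{i+1}$ for some $i$. Otherwise, an intermediate set $S_j$ could be bypassed. Assign each component to one such index $i$.

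Let $U_i$ be the union of $S_i$, $S_{i+1}$, and the components assigned to $i$. It is a union of parts, and we let $T_i$ be the subgraph of $T$ that it induces. Each edge of $T$ lies in one or two of the graphs $T_i$. For $i\geq2$, the graph $T_i$ meets $T_1\cup\dots\cup T_{i-1}$ exactly in the connected subgraph induced by $S_i$. It follows that $\mathcal C(T)=\sum_i\mathcal C(T_i)$.

The parent $Y$ of any part in $U_i$ contains $S_i$ or $S_{i+1}$. This is clear if the part lies in one of these two sets. Otherwise, $Y$ is connected and contains some $S_j$, so a path inside $Y$ leaves the component of the part. It can only do so through $S_i$ or $S_{i+1}$, and laminarity gives the assertion.

List these parents in three batches: those containing $S_i$ but not $S_{i+1}$, those containing $S_{i+1}$ but not $S_i$, and those containing both. Each batch is a chain, which we list in increasing order. Order the parts of $U_i$ according to their parents.

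After all children of a given parent have been listed, the initial segment is the intersection of $U_i$ with the union of at most two members of $\mathcal L$. A parent has only two children, so three members suffice for every initial segment. Hence at most $3w$ edges of $T_i$ leave any initial segment. Lemma 4.3 gives congestion $3w+2$ in each $T_i$, and the Claim follows.

We now route the requests in $T$. No non-singleton part separates $u$ from $v$. By Menger's theorem with node capacities, $T$ has two $u$–$v$ paths that share no non-singleton part. Route $\lfloor q/2\rfloor$ copies of $\{u,v\}$ along each of them, and route all other requests along arbitrary paths of $T$.

Every non-singleton part $P$ is met by at most
$$|R|-\Big\lfloor \frac{|R|}{2w^2}\Big\rfloor\le L-\frac{L}{2w^2}=L-w\beta$$
of these paths. It is also met by at most $w\beta$ of the cycles from the Claim, since $|\delta(P)|\le w$. Each visit joins two ports of $P$, and gives a request at $P$ if they are distinct. So $P$ receives at most $L$ requests.

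Apply the induction hypothesis to every part, and substitute the resulting paths for the visits. This turns the paths and cycles of $T$ into paths and cycles of $G[X]$. Add the generating cycles of the graphs $G[P]$. Every edge is used at most $L+\beta$ times.

These cycles generate $\mathcal C(G[X])$. Indeed, adding suitable lifted cycles to any element of $\mathcal C(G[X])$ removes all its edges between different parts. What remains is a sum of elements of the spaces $\mathcal C(G[P])$. $\square$

**Proposition 4.5** *A connected graph with a carving of width at most $w_0$, where $w_0\ge2$, is $(\eta,h)$-reducible with $h=(w_0/\eta)^{O(w_0^5)}$.*

*Proof* We first construct a connected carving of width at most $w:=2w_0$, working upwards in the given carving. Let $X$ have children $X_1,X_2$. Each component of $G[X]$ is a union of components of $G[X_1]$ and $G[X_2]$. Order these so that every initial union is connected, and take the initial unions as members. Every edge leaving one of them lies in $\delta(X_1)\cup\delta(X_2)$.

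Lemma 4.4 gives a generating family $\mathcal B$ of cycles with congestion $\kappa=O(w^4)$. Any loops are added as separate members, which are isolated in $J(\mathcal B)$ and can be ignored below.

To each non-singleton member $X$ of the carving, with children $X_1,X_2$, assign the bag of all cycles that meet $\delta(X_1)\cup\delta(X_2)$. A bag has at most $s:=2w\kappa$ elements. An edge $uv$ lies in $\delta(X_1)\cup\delta(X_2)$ exactly when $X$ is an inner element of the tree path between $\{u\}$ and $\{v\}$. Hence two cycles that share an edge share a bag. Since a cycle is connected, the bags containing it form a subtree. So $J(\mathcal B)$ has treewidth at most $s=O(w^5)$.

Apply Lemma 2.7 with $b=\lceil\kappa s/\eta\rceil$, and then Lemma 4.1. $\square$

### 4.3 Graphs excluding a minor

**Lemma 4.6** *Every connected graph of treewidth at most $t$ has the form $G^*/F_0$, where $G^*$ is connected and has a carving of width at most $3t+4$.*

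*Proof* Take a rooted tree decomposition of width at most $t$, with non-empty bags, in which every bag has at most two children. By repeating bags, we can assign each edge to its own bag containing both ends.

Create a copy of each node in every bag that contains it. Let $F_0$ join the copies of the same node in adjacent bags, and place each original edge between the copies in its assigned bag. This defines $G^*$.

The set of all copies in or below a bag is the union of at most two such sets for its children and at most $t+1$ singletons. Add these pieces one at a time to obtain a carving. Every edge leaving an intermediate union is incident with a copy in the bag, and there are at most $3(t+1)+1$ such edges. $\square$

**Proposition 4.7** *Every connected graph of treewidth at most $t$, where $t\ge1$, is $(\eta,h)$-reducible with $h=(2t/\eta)^{O(t^5)}$. For fixed $H$, every connected $H$-minor-free graph is $(\eta,h)$-reducible with $\log h=O(\eta^{-5}\log(1/\eta))$.*

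*Proof* The first statement follows from Lemma 4.6 and Proposition 4.5, because contractions inherit reducibility.

For the second, apply Theorem 2.8 with $k=\lceil2/\eta\rceil$ and contract the cheapest of the $k+1$ sets. It costs at most $\eta\,c(E)/2$ and leaves treewidth $O(1/\eta)$. Now use the first statement with $\eta/2$. $\square$

## 5 Convergence and computability

### 5.1 Minor-closed classes

**Theorem 5.1** *Let $\mathcal G$ be a proper minor-closed class. For every $0<\varepsilon\le1$ there is $N$ with $\log\log N=O(\varepsilon^{-11})$ such that*
$$\alpha_N(\mathcal G)\le\alpha(\mathcal G)\le\alpha_N(\mathcal G)+\varepsilon .$$
*If all graphs in $\mathcal G$ are planar, one can take $\log N=O(\varepsilon^{-13})$. If $\mathcal G$ has bounded treewidth, one can take $\log N$ polynomial in $1/\varepsilon$. All implied constants depend only on $\mathcal G$.*

*Consequently, $\alpha(\mathcal G)-\alpha_n(\mathcal G)$ is $O((\log\log n)^{-1/11})$ in general, and $O((\log n)^{-1/13})$ in the planar case.*

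*Proof* Let $(G,c)$ be an instance with $G\in\mathcal G$, and let $\ell$ and $M$ be as in Remark 2.5. Then $M\in\mathcal G$ and $\mathrm{TSP}(G,c)\le\mathrm{TSP}(M,c)$. The vector with value $2/\ell$ on every edge of $M$ is feasible for $M$.

Put $\eta:=\varepsilon^2/400$. By Proposition 4.7, $M$ is $(\eta,h)$-reducible with $\log h=O(\varepsilon^{-10}\log(2/\varepsilon))$. With $N$ as in Corollary 3.6, the inequalities (2) give
$$\mathrm{TSP}(G,c)\le\Big(\alpha_N(\mathcal G)\Big(1+\frac\varepsilon3\Big)+\frac{63\eta}{\varepsilon}\Big)\mathrm{SEP}(G,c)\le\big(\alpha_N(\mathcal G)+\varepsilon\big)\,\mathrm{SEP}(G,c),$$
where we used $\alpha_N(\mathcal G)\le3/2$. Since $\log N=O(h^2+h\log(1/\eta))$, we have $\log\log N=O(\varepsilon^{-11})$.

In the planar case, Proposition 4.2 gives $h=O(\varepsilon^{-6}\log(2/\varepsilon))$, so $\log N=O(\varepsilon^{-13})$. For bounded treewidth, Proposition 4.7 makes $h$ polynomial in $1/\varepsilon$. The rates follow because $\alpha_n(\mathcal G)$ is non-decreasing in $n$. $\square$

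**Corollary 5.2** *For every proper minor-closed class $\mathcal G$, there is an algorithm that, given a rational $\varepsilon>0$, returns a rational $\rho$ with $\rho\le\alpha(\mathcal G)\le\rho+\varepsilon$.*

*Proof* By Theorem 5.1 it suffices to compute $\alpha_N(\mathcal G)$ for a given $N$. The class is defined by finitely many excluded minors [25], so we can list its connected simple graphs with at most $N$ nodes.

For each such graph with at least two nodes, list the vertices $x$ of the polyhedron of feasible vectors. For each $x$, solve
$$\min\big\{cx:\ c\ge0,\ \ cm\ge1\ \text{ for every walk } m\in\{0,1,2\}^E\big\},$$
in the manner of [8]. Then $\alpha_N(\mathcal G)$ is the largest reciprocal of these optimal values, or $1$ if there are none. $\square$

The algorithm has the excluded minors of $\mathcal G$ and the constant of Theorem 5.1 built in. The next corollary restates the planar bound in the language of [11].

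**Corollary 5.3** *Let $\mathcal G$ be the class of planar graphs. There is an absolute constant $\gamma$ with the following property. For every $n\ge2$ and every vertex $x$ of a subtour elimination polytope with planar support, on any number of nodes,*
$$\mathrm{Gap}^+(x)\le\alpha_n(\mathcal G)+\gamma(\log n)^{-1/13}.$$
*If $x$ is fractional, the same bound holds for the asymptotic gap $\widehat{\mathrm{Gap}}(\hat x)$.*

*Proof* Let $G_x$ be the support graph. For every metric $c$,
$$\mathrm{TSP}(c)\le\mathrm{TSP}(G_x,c)\le\alpha(\mathcal G)\,\mathrm{SEP}(G_x,c)\le\alpha(\mathcal G)\,cx .$$
So $\mathrm{Gap}^+(x)\le\alpha(\mathcal G)$. Lengthening 1-paths preserves planarity, and $\widehat{\mathrm{Gap}}(\hat x)$ is the limit of the resulting gaps by [11, Theorem 3.3]. Now apply Theorem 5.1. $\square$

### 5.2 Subsets of nodes and cities in the plane

So far every node has been a city. Splitting off removes this assumption, at the price of leaving the class $\mathcal G$.

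**Theorem 5.4** *Fix a graph $H$. For every $0<\varepsilon\le1$ there is $N$ with $\log\log N=O(\varepsilon^{-16})$ and the following property. Let $d$ be the shortest-path metric on a subset $R$ of the nodes, $|R|\ge3$, of a connected weighted $H$-minor-free graph. Then*
$$\mathrm{TSP}(d)\le(\alpha_N+\varepsilon)\,\mathrm{SEP}(d).$$
*In particular, this holds for every finite set of points in a normed plane, with $N$ depending only on $\varepsilon$.*

*Proof* Put $\eta:=\varepsilon^2/400$. Apply Remark 2.5 to the complete graph on $R$, obtaining $\ell$ and $M$. Replace each edge of $M$ by a shortest path of the host graph, keeping repeated edges as parallel copies. The result is a connected $H$-minor-free graph $G_1$ with $c(G_1)=d(M)$. In $G_1$, any two cities are joined by $\ell$ edge-disjoint paths.

By Theorem 2.8 there is $F$ with $c(F)\le\eta\,d(M)$ such that $G_1/F$ has treewidth $t=O(1/\eta)$. Write $G_1/F=G^*/F_0$ as in Lemma 4.6, with cost zero on $F_0$. For each node of $G_1/F$ that contains a city, mark one of its copies in $G^*$.

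Take $2\ell$ copies of each edge of $F_0$ and two copies of every other edge of $G^*$. This graph is Eulerian and costs $2d(M)$. It has a carving of width at most $2\ell(3t+4)=O(\varepsilon^{-3})$. Any cut separating two marked nodes has at least $2\ell$ edges: either it contains the copies of an edge of $F_0$, or it is a doubled cut of $G_1/F$.

Use Theorem 2.9 to split off all unmarked nodes, and discard loops. We obtain a $2\ell$-edge-connected graph $G_2$ on the marked nodes. Its edges represent edge-disjoint trails, and we give each edge the cost of its trail. Then $c(G_2)\le2d(M)$.

Intersecting the members of the carving with the marked nodes gives a carving of $G_2$ of no larger width. By Proposition 4.5, $G_2$ is $(\eta,h)$-reducible with $\log h=O(\varepsilon^{-15}\log(2/\varepsilon))$. The constant vector $1/\ell$ is feasible for $G_2$. Corollary 3.6, applied to the class of all graphs, gives
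$$\mathrm{TSP}(G_2,c)\le\alpha_N\,\frac2\ell\,d(M)+6\eta\,d(M),\qquad \log\log N=O(\varepsilon^{-16}).$$

A walk on $G_2$ expands, at the same cost, to a closed walk in $G_1/F$ through all nodes that contain cities. As in Lemma 2.3, adding edges of cost at most $2c(F)$ gives a closed walk in $G_1$ through all cities. Shortcutting it and using (2), we get
$$\mathrm{TSP}(d)\le\Big(\alpha_N\Big(1+\frac\varepsilon3\Big)+\frac{168\eta}{\varepsilon}\Big)\mathrm{SEP}(d)\le(\alpha_N+\varepsilon)\,\mathrm{SEP}(d).$$

For points in a normed plane, draw the segments between all pairs of cities and place a node at every crossing. This gives a planar graph whose shortest-path distances between cities equal their distances in the norm. $\square$

## 6 Conclusion

We proved that, on every proper minor-closed class, the gap on $n$ nodes converges to the gap of the class at an explicit rate. The finite computations initiated in [8] therefore bound the gap of such a class from both sides, with an error that tends to zero. The reason is that the two properties of long 1-paths used in [11] persist in cycle hierarchies of bounded height, and every graph of the class has such a hierarchy after a cheap contraction.

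These results do not decide the $4/3$-conjecture, even for planar graphs: they approximate $\alpha(\mathcal G)$ but give no test for equality with $4/3$. They also leave open Question 1 of [11]. Our rates are presumably far from the truth, since the conjecture of Benoit and Boyd [8] predicts an error of order $1/n$.

Corollary 3.6 holds for every reducible graph, and an excluded minor was needed only to prove reducibility. The main open problem is whether some other argument can remove this hypothesis.

**Question 1** Is there a computable function $N(\varepsilon)$ such that $\alpha\le\alpha_{N(\varepsilon)}+\varepsilon$ for the class of all metrics?

## References

[1] Dantzig, G., Fulkerson, R., Johnson, S.: Solution of a large-scale traveling-salesman problem. *Journal of the Operations Research Society of America* **2**(4), 393–410 (1954)

[2] Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming* **69**, 335–349 (1995)

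[3] Wolsey, L.A.: Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study* **13**, 121–134 (1980)

[4] Karlin, A.R., Klein, N., Oveis Gharan, S.: A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In: FOCS 2022, pp. 832–843 (2022)

[5] Boyd, S., Carr, R.: Finding low cost TSP and 2-matching solutions using certain half-integer subtour vertices. *Discrete Optimization* **8**(4), 525–539 (2011)

[6] Jin, B., Klein, N., Williamson, D.P.: A 4/3-approximation algorithm for half-integral cycle cut instances of the TSP. *Mathematical Programming* (2025)

[7] Bhattacharjee, R.: A four-thirds bound for short trail decompositions of half-integral TSP points. arXiv:2612.42422 (2026)

[8] Benoit, G., Boyd, S.: Finding the exact integrality gap for small traveling salesman problems. *Mathematics of Operations Research* **33**, 921–931 (2008)

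[9] Cook, W., Hougardy, S., Petrich, M.: Extending exact integrality gap computations for the metric TSP. arXiv:2603.12995 (2026)

[10] Villa, T., Vercesi, E., Barta, J., Mastrolilli, M.: The integrality gap of the traveling salesman problem is 4/3 if the LP solution has at most n+6 non-zero components. In: IPCO 2026, pp. 128–143 (2026)

[11] Barta, J., Mastrolilli, M., Vercesi, E., Villa, T.: An asymptotic framework for the integrality gap of the traveling salesman problem. Preprint (2026)

[12] Klein, P.N.: A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM Journal on Computing* **37**(6), 1926–1952 (2008)

[13] Demaine, E.D., Hajiaghayi, M., Kawarabayashi, K.: Contraction decomposition in H-minor-free graphs and algorithmic applications. In: STOC 2011, pp. 441–450 (2011)

[14] Raghavendra, P., Steurer, D.: How to round any CSP. In: FOCS 2009 (2009)

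[15] Colcombet, T., Daviaud, L.: Approximate comparison of distance automata. In: STACS 2013 (2013)

[16] Goemans, M.X., Bertsimas, D.J.: Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming* **60**, 145–166 (1993)

[17] Hershkowitz, D.E., Klein, N., Zenklusen, R.: Ghost value augmentation for k-edge-connectivity. In: STOC 2024 (2024)

[18] Dvořák, Z., Sereni, J.-S.: On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics* **27**(4) (2020)

[19] Kündgen, A., Pelsmajer, M.J.: Nonrepetitive colorings of graphs of bounded tree-width. *Discrete Mathematics* **308**, 4473–4478 (2008)

[20] Lovász, L.: On some connectivity properties of Eulerian graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* **28**, 129–138 (1976)

[21] DeVos, M., Kwon, O., Oum, S.: Branch-depth: generalizing tree-depth of graphs. *European Journal of Combinatorics* **90** (2020)

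[22] Geniet, C., Giocanti, U.: Basis number of graphs excluding minors. arXiv preprint (2026)

[23] Bojańczyk, M., Pilipczuk, M.: Definability equals recognizability for graphs of bounded treewidth. In: LICS 2016 (2016)

[24] Kschischang, F.R., Sorokine, V.: On the trellis structure of block codes. *IEEE Transactions on Information Theory* **41**(6), 1924–1937 (1995)

[25] Robertson, N., Seymour, P.D.: Graph minors. XX. Wagner's conjecture. *Journal of Combinatorial Theory, Series B* **92**(2), 325–357 (2004)
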